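# A Sharp Converse for Semantic Compression of an Equiprobable Binary State in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The state-observation rate-distortion function of an equiprobable binary state in scalar Gaussian noise is studied, with Hamming distortion on the state and squared error on the observation. For this source, Liu, Zhang and Poor gave an upper bound without a converse. Their bound is shown to exceed the optimal rate by less than $\frac12\log_2(4-8/\pi)\approx0.27$ bit, at every signal-to-noise ratio and every feasible distortion pair. The constant is best possible, and the cases of zero excess are identified. For classification errors above the Bayes error, the optimal rate is also determined exactly whenever the squared-error level is on or above a critical curve, and in particular whenever it is at least the noise variance. A two-point reproduction is optimal there. Below the curve, no bounded reproduction is optimal.

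## I. Introduction

Liu, Zhang and Poor [1] modeled a semantic source as a hidden state together with an observation, both of which are to be reproduced from one description of the observation. The least rate of such a description is the state-observation rate-distortion function (SORDF). They evaluated it for jointly Gaussian sources. For their other case study, a binary state in Gaussian noise, they evaluated it only with the constraint on the observation removed. With both constraints present, they gave the rate of a two-stage scheme, which describes a soft classification and then applies a Gaussian code to the residual. How much this scheme loses was left undetermined.

We prove two results for this source.

- Theorem 1 gives the SORDF as a concave maximization over two scalars, for classification errors above the Bayes error and squared errors on or above a critical curve. In that region one binary codebook serves both tasks optimally. The curve is exactly where bounded reproductions cease to be optimal.
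- Theorem 2 shows that the supremum of the loss of the two-stage scheme, over all signal-to-noise ratios and feasible distortions, is $\frac12\log_2(4-8/\pi)$ bit. The loss is positive unless the optimal code for classification alone already meets the squared-error constraint.

Among related works, the journal version [2] of [1] treats Gaussian observations with a linear state. Numerical methods for general sources appear in [3], [4]. Closed forms for Gaussian and Bernoulli observations, with classification measured by conditional entropy, appear in [5]. For the present source, we know of no converse beyond those obtained by dropping one of the two constraints.

The closest work on the squared-error constraint alone is that of Wang and Gündüz [6]. They attain the Shannon lower bound for Gaussian mixtures below the smallest component variance by sampling the label from its posterior. They also show that two reproduction points are optimal to first order at zero rate, with a slope given by a sub-Gaussian constant. Discreteness of optimal reproductions, when the Shannon lower bound is not tight, goes back to Fix and to Rose; see [7]. For the symmetric two-component mixture, we prove exact two-point optimality on its full range and with both constraints present.

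Our converse uses the classical dual bound of rate-distortion theory [8]. The new ingredient is a sub-Gaussian inequality (Lemma 2) that verifies the dual constraint. We prove it with the cut criterion of Karlin and Novikoff [9].

Section II fixes notation. Section III gives the exact SORDF, and Section IV determines the worst-case loss of the two-stage scheme. Section V concludes, and the Appendix proves the sub-Gaussian inequality.

## II. Problem Formulation

Let $S$ be uniform on $\{-1,1\}$, and let $X=AS+Z$, where $A>0$ and $Z\sim\mathcal N(0,1)$ is independent of $S$. For noise variance $\sigma^2$, replace $A$ by $A/\sigma$ and $D_{\rm a}$ by $D_{\rm a}/\sigma^2$. Rates are in nats unless stated otherwise. We write $\varphi$ and $Q$ for the standard normal density and tail.

The density of $X$ and the posterior mean of $S$ are
$$p(x)=e^{-A^2/2}\varphi(x)\cosh Ax,\qquad t(x)=\tanh Ax .$$
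Put $Y=|X|$, $P=\mathbf EX^2=1+A^2$, and
$$\kappa=\mathbf E\,t(Y)=1-2Q(A),\qquad \mu=\mathbf EY=A\kappa+2\varphi(A),\qquad \mathsf{mmse}=1-\mathbf E\,t(X)^2 .$$
Note that $A<\mu<\sqrt P$.

A test channel generates $(\hat S,\hat X)\in\{-1,1\}\times\mathbb R$ from $X$. Its classification error is $\frac12(1-\mathbf E[\hat S t(X)])$. By [1, Thm. 1], the SORDF is
$$R(D_{\rm s},D_{\rm a})=\inf\Big\{I(X;\hat S,\hat X):\ \mathbf E[\hat S t(X)]\ge 1-2D_{\rm s},\ \ \mathbf E(X-\hat X)^2\le D_{\rm a}\Big\}. \tag{1}$$
We take $Q(A)\le D_{\rm s}\le\frac12$ and $0<D_{\rm a}\le P$, since smaller values are infeasible at finite rate and larger values change nothing. Throughout,
$$c=1-2D_{\rm s},\qquad a=\sqrt{P-D_{\rm a}} .$$

An odd function $T:\mathbb R\to[-1,1]$ defines a *binary channel* by $\mathbf E[\hat S\mid X]=T(X)$ and $\hat X=\mathbf E[XT(X)]\,\hat S$. Then $\hat S$ is uniform, and $W=\hat SX$ is independent of $\hat S$ with density $p(1+T)$. Moreover,
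$$I(X;\hat S,\hat X)=\mathbf E J(T(X)),\qquad \mathbf E(X-\hat X)^2=\operatorname{Var}W=P-(\mathbf E[XT(X)])^2, \tag{2}$$
where $J(m)=\frac{1+m}2\ln(1+m)+\frac{1-m}2\ln(1-m)$. The function $J$ is convex, $J'=\operatorname{artanh}$, and
$$J(m)\ge mu-\ln\cosh u,\quad\text{with equality iff } m=\tanh u. \tag{3}$$

The ordinary rate-distortion function of $X$ is $R_0(D)=R(\frac12,D)$. The Shannon lower bound is tight for $D\le1$ [6], [8], which gives
$$R_0(D)=I(S;X)+\tfrac12\ln(1/D),\qquad 0<D\le1. \tag{4}$$
As in [6], this rate is attained by taking $T=t$, which makes $W\sim\mathcal N(A,1)$, and then coding $W$. The classification error of that channel is $\mathsf{mmse}/2$. Hence (4) also equals $R(D_{\rm s},D)$ whenever $D_{\rm s}\ge\mathsf{mmse}/2$.

We use three comparison facts. The first is the cut criterion of [9].

**Lemma 1.** *Let $f,g$ be continuous probability densities on an open interval. Let $z$ be continuous and strictly increasing, with $\int zf=\int zg$ finite. If $\{f>g\}$ is an interval, then $\int\psi(z)f\le\int\psi(z)g$ for every convex $\psi$ for which the integrals are finite. The inequality is strict if $\psi$ is strictly convex and $f\ne g$.*

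*Proof:* Suppose $f\ne g$. Then $\{f>g\}$ is neither empty nor the whole domain. If it had only one endpoint $x_1$ inside the domain, $(z-z(x_1))(f-g)$ would have constant sign and zero integral, which is impossible. So it has two, $x_1<x_2$. Let $\ell$ be the affine function agreeing with $\psi$ at $z(x_1)$ and $z(x_2)$. Then $(\psi(z)-\ell(z))(f-g)\le0$ everywhere, and integration gives both claims. $\square$

**Single crossing.** Suppose $F\ge0$ on $(0,y_0)$, $F\le0$ on $(y_0,\infty)$, and $\mathbf E[YF(Y)]=0$. Then $\mathbf E[w(Y)YF(Y)]$ is nonpositive for nondecreasing $w$ and nonnegative for nonincreasing $w$. To see this, replace $w$ by $w-w(y_0)$.

**Concavity in $y^2$.** For $r_1>r_2\ge0$, the function $\ln(\cosh r_1y/\cosh r_2y)$ is concave in $y^2$. Indeed, its derivative with respect to $y^2$ is
$$\frac12\int_{r_2}^{r_1}\Big(\frac{\tanh ry}{y}+r\operatorname{sech}^2ry\Big)dr, \tag{5}$$
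which decreases in $y>0$.

## III. Characterization of the SORDF Above a Critical Curve

For $b,\lambda\ge0$, write $u(x)=bx+\lambda t(x)$ and $T=\tanh u$. Define
$$\Lambda(b,\lambda)=\mathbf E\ln\cosh u(X),\qquad \alpha(b,\lambda)=\mathbf E[XT(X)],\qquad \chi(b,\lambda)=\mathbf E[t(X)T(X)].$$
The function $\Lambda$ is strictly convex, because $x$ and $t(x)$ are linearly independent. Its gradient is $(\alpha,\chi)$, and both components increase strictly in each argument. By (2) and (3), the binary channel $T$ has rate
$$I_2(b,\lambda)=b\alpha+\lambda\chi-\Lambda .$$

We now define the critical curve. For fixed $\nu\ge0$, the map $b\mapsto\alpha(b,\nu)$ is nonnegative, strictly concave and less than $\mu$. Also $\alpha(A,\nu)\ge\alpha(A,0)=\mathbf E[XS]=A$. It therefore has a unique positive fixed point $a_\nu\in[A,\mu)$, and
$$\alpha(b,\nu)\ge b\iff b\le a_\nu. \tag{6}$$
As $\nu$ goes from $0$ to $\infty$, $a_\nu$ increases continuously from $A$ to $\mu$. Likewise $c_\nu=\chi(a_\nu,\nu)$ increases continuously and strictly from $1-\mathsf{mmse}$ to $\kappa$.

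Given $D_{\rm s}>Q(A)$, take $\nu=0$ if $c\le c_0$, and otherwise let $\nu$ solve $c_\nu=c$. Set
$$D^*(D_{\rm s})=P-a_\nu^2 .$$
Thus $D^*=1$ for $D_{\rm s}\ge\mathsf{mmse}/2$, and $D^*$ falls to $\operatorname{Var}|X|$ as $D_{\rm s}$ falls to the Bayes error $Q(A)$.

**Theorem 1.** *Let $Q(A)<D_{\rm s}\le\frac12$ and $0<D_{\rm a}\le P$.*

1. *If $D_{\rm a}\ge D^*(D_{\rm s})$, and in particular if $D_{\rm a}\ge1$, then*
$$R(D_{\rm s},D_{\rm a})=\max_{b,\lambda\ge0}\Big\{b\sqrt{P-D_{\rm a}}+\lambda(1-2D_{\rm s})-\mathbf E\ln\cosh\big(bX+\lambda\tanh AX\big)\Big\}. \tag{7}$$
*The binary channel $T(x)=\tanh(bx+\lambda\tanh Ax)$, taken at the maximizer, is optimal.*

2. *If $D_{\rm a}<D^*(D_{\rm s})$, then no test channel with bounded $\hat X$ attains (1). In particular, no finite reproduction alphabet does.*

The proof rests on the following inequality, which is proved in the Appendix.

**Lemma 2.** *Let $b>0$, $\lambda\ge0$, $\alpha=\alpha(b,\lambda)$ and $v=\max\{1,\alpha/b\}$. If $W$ has density $q=p(1+T)$, then*
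$$M(\delta):=\mathbf Ee^{\delta W}\le e^{\alpha\delta+v\delta^2/2}\qquad\text{for all }\delta\in\mathbb R. \tag{8}$$
*If $b\ge A$, the inequality is strict for $\delta\ne0$ unless $W\sim\mathcal N(\alpha,v)$.*

It yields a supporting plane for all test channels.

**Lemma 3.** *Let $b,\lambda\ge0$ satisfy $b\le\alpha=\alpha(b,\lambda)$. Put $\beta=b/\alpha$, with $\beta=0$ if $b=0$. Every test channel with $D=\mathbf E(X-\hat X)^2<\infty$ satisfies*
$$I(X;\hat S,\hat X)\ge I_2(b,\lambda)+\lambda\big(\mathbf E[\hat St(X)]-\chi(b,\lambda)\big)+\frac\beta2\big(P-\alpha^2-D\big). \tag{9}$$
*If $\beta=1$, equality requires $D=P-\alpha^2$.*

*Proof:* Assume that the mutual information is finite. Define
$$f(x,\hat s,\hat x)=\beta x\hat x-\frac\beta2(\hat x^2-\alpha^2)+\lambda\hat s\,t(x)-\ln\cosh u(x).$$
The right side of (9) equals $\mathbf Ef(X,\hat S,\hat X)$. Put $\delta=\beta(\hat s\hat x-\alpha)$. Using $1+T=e^u/\cosh u$ and the symmetry of $p$, we get
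$$\Gamma(\hat s,\hat x):=\int p(x)e^{f(x,\hat s,\hat x)}dx=e^{-\beta(\hat x^2-\alpha^2)/2}M(\delta).$$
If $b=0$, this equals $1$. Otherwise Lemma 2 applies with $v=1/\beta$. Since $\alpha\delta+\delta^2/(2\beta)=\beta(\hat x^2-\alpha^2)/2$, it gives $\Gamma\le1$. With $V=(\hat S,\hat X)$,
$$I(X;V)-\mathbf Ef=\mathbf E\,D_{\rm KL}\big(P_{X|V}\,\big\|\,pe^{f(\cdot,V)}/\Gamma(V)\big)-\mathbf E\ln\Gamma(V)\ge0 .$$
This proves (9).

Suppose that $\beta=1$ and equality holds. Then $b=\alpha=a_\lambda\ge A$, and $\Gamma(V)=1$ almost surely. Given $V$, the variable $\hat SX$ has density $q(w)e^{\delta w}/M(\delta)$, with $\delta=\hat S\hat X-\alpha$. By the strictness in Lemma 2, either $\delta=0$ almost surely or $q$ is the $\mathcal N(\alpha,1)$ density. In both cases $\hat SX-\hat S\hat X$ has the law of $W-\alpha$, so $D=P-\alpha^2$. $\square$

*Proof of Theorem 1:* Let $\nu$ be as in the definition of $D^*=D^*(D_{\rm s})$.

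*Part 1.* Here $a\le a_\nu<\mu$ and $c<\kappa$. Since $\Lambda\ge b\mu+\lambda\kappa-\ln2$, the objective in (7) has a unique maximizer $(b,\lambda)$. It is characterized by
$$\alpha\ge a,\qquad\chi\ge c,\qquad b(\alpha-a)=\lambda(\chi-c)=0. \tag{10}$$
The corresponding binary channel is thus feasible, and its rate $I_2(b,\lambda)$ equals the maximum.

We claim that $b\le\alpha(b,\lambda)$. By (10), the maximizer for the pair $(a_\nu,c)$ is $(a_\nu,\nu)$, which settles the case $a=a_\nu$. For $a<a_\nu$, adding the two optimality inequalities gives $(b-a_\nu)(a-a_\nu)\ge0$, so $b\le a_\nu$.

Next, $\lambda\ge\nu$. This is trivial if $\nu=0$. Otherwise it follows from $b\le a_\nu$ and $\chi(b,\lambda)\ge c=\chi(a_\nu,\nu)$. Hence $b\le a_\nu\le a_\lambda$, and (6) proves the claim.

Lemma 3 now applies. By (10), the last two terms of (9) are nonnegative for every feasible channel. So $R(D_{\rm s},D_{\rm a})=I_2(b,\lambda)$.

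*Part 2.* Suppose an optimal channel has $|\hat X|\le L$, rate $I$ and squared error $D\le D_{\rm a}<D^*$. The binary channel with parameters $(a_\nu,\nu)$ meets the state constraint and has squared error $D^*$. Call its rate $I^*$. Lemma 3 at these parameters has $\beta=1$ and is strict, so
$$\tau:=\frac{I-I^*}{D^*-D}>\frac12 .$$

For $K>L$, modify the optimal channel by resetting $\hat X$ to $K$ whenever $X>K$. This event has probability $\varepsilon\ge Q(K-A)/2$. The classification error is unchanged. The squared error falls by at least $G=\varepsilon(K-L)^2$. The rate rises by at most the entropy of the event's indicator, which is at most $H=\varepsilon\ln(e/\varepsilon)$. Since $\limsup_{K\to\infty}H/G\le\frac12$, we can fix $K$ with $H<\tau G$.

Mix the modified channel and the binary channel with weights $w$ and $1-w$, where $wG=(1-w)(D^*-D)$. The mixture meets the state constraint and has squared error at most $D$. By convexity of mutual information, its rate is at most
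$$w(I+H)+(1-w)I^*=I+w(H-\tau G)<I .$$
This contradicts optimality. $\square$

The optimal log-odds in Theorem 1 is the sum of two terms. The term $\lambda\tanh Ax$ is the soft classifier of [1, Prop. 5], and the linear term $bx$ serves the squared-error constraint.

When both coefficients are positive, strict concavity shows that (7) exceeds its restrictions to $b=0$ and to $\lambda=0$. These restrictions are achievable for the respective single constraints. So the SORDF is then strictly larger than both single-constraint rates, whereas for a scalar jointly Gaussian source it equals their maximum [1, Prop. 3].

## IV. Case Study: The Two-Stage Scheme

For $\lambda\in[0,\infty]$, let $T_\lambda=\tanh(\lambda t)$, with $T_\infty=\operatorname{sgn}$. Put
$$I_\lambda=\mathbf EJ(T_\lambda(X)),\qquad\gamma_\lambda=\mathbf E[XT_\lambda(X)],\qquad\eta_\lambda=P-\gamma_\lambda^2 .$$
These are continuous on $[0,\infty]$, and $\eta_\lambda$ decreases strictly from $P$ to $P-\mu^2<1$.

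Let $\lambda_{\rm s}$ solve $\mathbf E[t(X)T_\lambda(X)]=c$. Proposition 5 of [1] states that the least rate under the state constraint alone is $I_{\lambda_{\rm s}}$. Proposition 6 of [1] states that $R\le\bar R$, where
$$\bar R(D_{\rm s},D_{\rm a})=\min_{\lambda_{\rm s}\le\lambda\le\infty}\Big\{I_\lambda+\frac12\Big(\ln\frac{\eta_\lambda}{D_{\rm a}}\Big)^+\Big\}. \tag{11}$$

**Theorem 2.** *Let $A>0$, $Q(A)\le D_{\rm s}\le\frac12$ and $0<D_{\rm a}\le P$. If $D_{\rm a}\ge\eta_{\lambda_{\rm s}}$, then $\bar R=R$. Otherwise,*
$$0<\bar R(D_{\rm s},D_{\rm a})-R(D_{\rm s},D_{\rm a})<\frac12\ln\Big(4-\frac8\pi\Big). \tag{12}$$
*The upper constant is approached by taking $D_{\rm s}=Q(A)$, letting $D_{\rm a}\to0$, and then letting $A\to0$.*

The main step is a lower bound on $R_0$ that becomes tight as $A\to0$.

**Lemma 4.** *For all $A>0$ and $0<m\le1$,*
$$R_0(P-m^2\mu^2)>-\tfrac12\ln(1-2m^2/\pi).$$

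*Proof:* Fix $m$ and call the left side $\rho(A)$. Primes denote derivatives in $A$. We have $\mu'=\kappa$, and so $(A/\mu)'=2\varphi(A)/\mu^2>0$. Thus $A/\mu$ increases from $0$ to $1$. Let $A_m$ be the point where it equals $m$, with $A_1=\infty$. Then $P-m^2\mu^2\le1$ exactly when $A\le A_m$.

*The range $A\le A_m$.* By (4),
$$\rho(A)=I(S;X)-\tfrac12\ln(P-m^2\mu^2).$$
This tends to $-\frac12\ln(1-2m^2/\pi)$ as $A\to0$, so it suffices to show $\rho'>0$. The I-MMSE identity [10] gives $\frac{d}{dA}I(S;X)=A\cdot\mathsf{mmse}$. Hence
$$\rho'(A)=A\cdot\mathsf{mmse}-\frac{A-m^2\mu\kappa}{P-m^2\mu^2}. \tag{13}$$

Observe that $\kappa P-A\mu=\kappa-2A\varphi(A)>0$. This has two consequences. First, $\mu^2/P$ increases with $A$, so $\mu^2\ge2P/\pi$. Second, the fraction in (13) is a decreasing function of $m^2\in[0,1]$. Since $m\ge A/\mu$, the fraction is at most
$$A-\frac{A^2\kappa}{\mu}=\frac{2A\varphi(A)}\mu\le\frac{Ae^{-A^2/2}}{\sqrt P}.$$
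On the other hand, $\operatorname{sech}x>e^{-x^2/2}$ for $x\neq0$, so
$$\mathsf{mmse}=\mathbf E\operatorname{sech}^2AX=e^{-A^2/2}\,\mathbf E\operatorname{sech}AZ>\frac{e^{-A^2/2}}{\sqrt P}.$$
Thus $\rho'>0$.

*The range $A\ge A_m$.* Theorem 1 applies with $D_{\rm s}=\frac12$. Its maximizer has $\lambda=0$, because $\Lambda$ increases in $\lambda$. After rescaling $b$,
$$\rho(A)=\max_{b\ge0}\big\{bm-\mathbf E\ln\cosh(bY/\mu)\big\}.$$
The variable $Y/\mu$ has mean $1$ and density proportional to $e^{-\mu^2y^2/2}\cosh(A\mu y)$ on $y>0$. Let $f$ and $g$ be this density at $A$ and at $A_m$. Since $A\mu$ increases with $A$, (5) shows that $\ln(f/g)$ is concave in $y^2$. So $\{f>g\}$ is an interval. Lemma 1, with $z(y)=y$ and $\psi(y)=\ln\cosh by$, gives $\rho(A)\ge\rho(A_m)$. The first range now completes the proof. $\square$

*Proof of Theorem 2:* If $D_{\rm a}\ge\eta_{\lambda_{\rm s}}$, then $\bar R\le I_{\lambda_{\rm s}}\le R$, so equality holds. From now on let $D_{\rm a}<\eta_{\lambda_{\rm s}}$.

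*Upper bound in (12).* Put $D=\max\{D_{\rm a},\eta_\infty\}$ and choose $\lambda\ge\lambda_{\rm s}$ with $\eta_\lambda=D$. Set $m=\gamma_\lambda/\mu\in(0,1]$, so that $D=P-m^2\mu^2$.

We first show that $I_\lambda\le J(m)$. This is an equality when $\lambda=\infty$. For finite $\lambda$, convexity of $J$ gives
$$J(m)-I_\lambda\ge\lambda\,\mathbf E\big[t(Y)(m-T_\lambda(Y))\big].$$
The right side is nonnegative by single crossing, with $F=m-T_\lambda$ and the decreasing weight $w(y)=t(y)/y$. Therefore
$$\bar R\le J(m)+\tfrac12\ln(D/D_{\rm a}).$$

Either $D=D_{\rm a}$ or both are less than $1$. By (4),
$$R\ge R_0(D_{\rm a})=R_0(D)+\tfrac12\ln(D/D_{\rm a}).$$
Subtracting and applying Lemma 4, we obtain
$$\bar R-R<J(m)+\tfrac12\ln(1-2m^2/\pi). \tag{14}$$

The derivative of the right side is $\operatorname{artanh}m-m/(\frac\pi2-m^2)$. It is positive on $(0,1)$, because
$$\Big(\frac\pi2-m^2\Big)\frac{\operatorname{artanh}m}m=\frac\pi2+\sum_{j\ge1}\Big(\frac{\pi}{2(2j+1)}-\frac1{2j-1}\Big)m^{2j}\ge\frac{23\pi}{30}-\frac43>1 .$$
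Here we used that only the coefficients with $j=1,2$ are negative. So the right side of (14) is at most its value at $m=1$, which is $\frac12\ln(4-8/\pi)$.

*Lower bound in (12).* Let $\lambda$ attain the minimum in (11), and generate $\hat S$ by $T_\lambda$.

Suppose first that $\eta_\lambda>D_{\rm a}$. The variable $W=\hat SX$ is not Gaussian. For $\lambda=\infty$ it is nonnegative. For finite $\lambda$ its density lies between two positive multiples of $p$, which no Gaussian density does.

Let $N$ be independent centered Gaussian noise of variance $\eta_\lambda D_{\rm a}/(\eta_\lambda-D_{\rm a})$. Take $\hat X$ to be $\hat S$ times the best affine estimate of $W$ from $W+N$. Its squared error is $D_{\rm a}$. Characteristic functions show that $W+N$ is not Gaussian either. Writing $h$ for differential entropy,
$$R\le I_\lambda+h(W+N)-h(N)<I_\lambda+\tfrac12\ln(\eta_\lambda/D_{\rm a})=\bar R .$$

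Suppose next that $\eta_\lambda\le D_{\rm a}$. Then $\lambda>\lambda_{\rm s}$, so $D_{\rm s}>Q(A)$ and $\mathbf E[t(X)T_\lambda(X)]>c$. The binary channel $T_\lambda$ is feasible and has rate $\bar R$. If it were optimal, Theorem 1 would force $D_{\rm a}\ge D^*(D_{\rm s})$, and (7) would hold with some maximizer $(b',\lambda')$. By (3),
$$I_\lambda\ge b'\gamma_\lambda+\lambda'\,\mathbf E[t(X)T_\lambda(X)]-\Lambda(b',\lambda')\ge R .$$
Equality throughout requires $\lambda'=0$ and $T_\lambda(x)=\tanh b'x$ almost everywhere. This is impossible for $0<\lambda\le\infty$. Hence $R<\bar R$.

*Sharpness.* Let $D_{\rm s}=Q(A)$ and $D_{\rm a}<\eta_\infty$. Then $\bar R=\ln2+\frac12\ln(\eta_\infty/D_{\rm a})$. Describing $\operatorname{sgn}X$ and $Y$ separately gives $R\le\ln2+R_Y(D_{\rm a})$, where $R_Y$ is the quadratic rate-distortion function of $Y$.

For a source with finite variance and finite differential entropy, the Shannon lower bound is asymptotically tight [11]. That is, $R_Y(D)=h(Y)-\frac12\ln(2\pi eD)+o(1)$ as $D\to0$. Since $h(Y)=h(X)-\ln2$ and $R\ge R_0$, it follows that $R=R_0(D_{\rm a})+o(1)$. Therefore
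$$\lim_{D_{\rm a}\to0}(\bar R-R)=\ln2+\tfrac12\ln\operatorname{Var}|X|-I(S;X). \tag{15}$$
As $A\to0$, this tends to $\ln2+\frac12\ln(1-2/\pi)=\frac12\ln(4-8/\pi)$. $\square$

The extremal case has a simple interpretation. At the Bayes error the first stage must reveal the sign of $X$. For a weak signal the remaining magnitude is nearly half-normal, and the constant in (12) is the high-resolution cost of coding a half-normal variable as though it were Gaussian.

## V. Conclusion

For the classification source of [1], the two-stage bound can be lowered whenever the optimal classification code misses the squared-error target. The supremum of the possible savings is $\frac12\log_2(4-8/\pi)$ bit.

For $D_{\rm s}>Q(A)$, formulas (7) and (4) give the SORDF everywhere except in the region $D_{\rm s}<\mathsf{mmse}/2$, $D_{\rm a}<D^*(D_{\rm s})$. We do not give its exact value there. In that region, Theorem 2 locates it to within $0.27$ bit, and Theorem 1 shows that any optimal reproduction must be unbounded. Our proofs use the symmetry of the source and do not cover unequal priors.

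## Appendix: Proof of Lemma 2

The mean of $W$ is $\alpha$. By symmetry,
$$M(\delta)=\mathbf E\big[\cosh\delta Y+T(Y)\sinh\delta Y\big]=\mathbf E\,\frac{\cosh\big((b+\delta)Y+\lambda t(Y)\big)}{\cosh u(Y)}. \tag{16}$$
We distinguish three cases.

*Case 1: $b\ge A$.* Here $\alpha\ge\alpha(A,0)=A$, so $k:=\alpha/v=\min\{\alpha,b\}$ lies in $[A,b]$. Let $g$ be the $\mathcal N(\alpha,v)$ density. With primes now denoting derivatives in $x$,
$$\Big(\ln\frac qg\Big)'=-\Big(1-\frac1v\Big)x+At-k+u'(1-T). \tag{17}$$
We have $u'=b+\lambda A(1-t^2)\ge b\ge A$ and $|T|\ge|t|$.

For $x\le0$, (17) is at least $-A|t|-k+b(1+|t|)\ge0$. For $x>0$, it has the sign of
$$u'\,\frac{1-T}{1-t}-A-\frac{k-A}{1-t}-\Big(1-\frac1v\Big)\frac x{1-t}.$$
Each of these four terms is nonincreasing in $x$. For the first, note that $u'$ is positive and nonincreasing, and that
$$\Big(\ln\frac{1-T}{1-t}\Big)'=A(1+t)-u'(1+T)\le0 .$$

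So $q/g$ is unimodal, and $\{q>g\}$ is an interval. Lemma 1, with $z(x)=x$ and $\psi(x)=e^{\delta x}$, gives (8) and the strictness claim.

In the remaining cases $b<A$. By (6), $v=\alpha/b$. With $s=b+\delta$, the inequality to be proved becomes
$$M(\delta)\le e^{v(s^2-b^2)/2}. \tag{18}$$

*Case 2: $b<A$ and $\lambda=0$.* Let $g$ be the equal mixture of the densities $\mathcal N(\pm\alpha,v)$. It is proportional to $e^{-x^2/(2v)}\cosh bx$, and
$$\int g(x)\frac{\cosh sx}{\cosh bx}\,dx=e^{v(s^2-b^2)/2}. \tag{19}$$
Differentiating at $s=b$ shows that $z(x)=x\tanh bx$ has mean $vb=\alpha$ under $g$, as it does under $p$. The function $z$ increases strictly on $(0,\infty)$. By (5), $\ln(p/g)$ is concave in $x^2$, so $\{x>0:p>g\}$ is an interval.

Apply Lemma 1 to $2p$ and $2g$ on $(0,\infty)$. By (16) and (19), it remains to show that $\cosh sx/\cosh bx$ is a convex function of $z(x)$ for $x>0$.

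This is trivial if $|s|=b$. Otherwise, let $\ell_0+\ell_1z$ be its chord through any two points $0<x_1<x_2$. The function minus its chord, multiplied by $\cosh bx$, is
$$\cosh sx-\ell_0\cosh bx-\ell_1x\sinh bx=\sum_{j\ge0}\frac{(bx)^{2j}}{(2j)!}\Big[\Big(\frac sb\Big)^{2j}-\ell_0-\frac{2\ell_1}b\,j\Big],$$
with $0^0=1$. The bracket is a convex sequence in $j$ and is not identically zero. So it has at most two sign changes, and if it has two, the pattern is $+,-,+$.

By Descartes' rule of signs for power series [12, Part V, Ch. 1], an entire function with real coefficients has at most as many positive zeros, counted with multiplicity, as its coefficients have sign changes. Hence the pattern is $+,-,+$, and $x_1,x_2$ are simple and are the only positive zeros. The series is positive for small $x>0$, so it is negative on $(x_1,x_2)$. The function thus lies below each of its chords, as required.

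*Case 3: $b<A$ and $\lambda>0$.* Write $M_{r,0}$ for the function $M$ with parameters $(r,0)$. Cases 1 and 2 establish (8) for $M_{r,0}$ for every $r>0$. We treat three ranges of $\delta$.

(i) Let $\delta\ge0$. Since $\alpha(\cdot,0)$ increases continuously to $\mu$, there is an $r>b$ with $\alpha(r,0)=\alpha$. The function $F(y)=T(y)-\tanh ry$ has the sign of $b+\lambda t(y)/y-r$, which decreases in $y$. It also satisfies $\mathbf E[YF(Y)]=0$. Single crossing with the nondecreasing weight $\sinh(\delta y)/y$ gives $\mathbf E[F(Y)\sinh\delta Y]\le0$. By (16),
$$M(\delta)\le M_{r,0}(\delta)\le\exp\Big(\alpha\delta+\max\{1,\alpha/r\}\frac{\delta^2}2\Big)\le e^{\alpha\delta+v\delta^2/2}.$$

(ii) Let $\delta=-d$ with $0\le d\le b$. Put $\alpha_0=\alpha(b,0)$, so that $b\le\alpha_0\le\alpha$. Put $\omega=d-d^2/(2b)\in[0,d]$. For $y>0$ we have $T(y)\ge\tanh by$ and $\sinh dy\ge dy$. Hence (16) and Case 2 give
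$$M(-d)\le M_{b,0}(-d)-d(\alpha-\alpha_0)\le e^{-\omega\alpha_0}-\omega(\alpha-\alpha_0)\le e^{-\omega\alpha}.$$
The last step holds because $x\mapsto e^{-\omega x}$ is $\omega$-Lipschitz on $[0,\infty)$. Since $-\omega\alpha=\alpha\delta+v\delta^2/2$, this is (8).

(iii) Let $\delta<-b$, so that $s<0$. Replacing $s$ by $|s|$ can only increase the last expression in (16), and it leaves the right side of (18) unchanged. The value $|s|$ is covered by (i) and (ii). $\square$
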